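# Maximizing Nonnegative Weakly Submodular Set Functions: Θ(γ²) under a Cardinality Constraint, and (2+o(1))γ² ln(1/γ) in the Unconstrained Weakly Monotonic Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** For monotone functions with submodularity ratio $\gamma$, the optimal approximation ratio under a cardinality constraint is $1-e^{-\gamma}$. For non-negative non-monotone functions that are $\gamma$-weakly submodular in the sense of Santiago and Yoshida, the known guarantee is only about $\gamma e^{-1/\gamma}$. We show that the optimal ratio in the value oracle model is $\Theta(\gamma^2)$. The random greedy algorithm achieves $\gamma^{2/(1-\gamma^2)}=(1-o(1))\gamma^2$ in expectation, and exceeding $(2+o(1))\gamma^2$ requires exponentially many queries, where $o(1)$ refers to $\gamma\to0$. If the function is also weakly-monotone in the sense of Cui, Du, Xu and Yang, and there is no constraint, the optimal ratio is $(2+o(1))\gamma^2\ln(1/\gamma)$. It is attained with one parallel round of queries, whose number does not depend on the size of the ground set.

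**Keywords:** Non-submodular optimization · Submodularity ratio · Weak monotonicity · Hardness of approximation

## 1 Introduction

Let $N$ be a ground set of $n$ elements. For a set function $f:2^N\to\mathbb R_{\ge0}$, write $f(B\mid S)=f(S\cup B)-f(S)$. The function is submodular if $f(e\mid S)\ge f(e\mid T)$ whenever $S\subseteq T$ and $e\notin T$. Equivalently, for all disjoint $S$ and $B$,

$$\sum_{e\in B}f(e\mid S)\ \ge\ f(B\mid S). \tag{1}$$

Unconstrained maximization of a non-negative submodular function is well understood. The ratio $1/2$ is achievable [2] and optimal [10], and few parallel rounds suffice to approach it [4, 9].

Many objectives satisfy (1) only approximately. For monotone functions, Das and Kempe [7] multiplied its right side by a *submodularity ratio* $\gamma\le1$. They showed that greedy achieves $1-e^{-\gamma}$ under a cardinality constraint, and Harshaw et al. [12] proved this optimal. Das and Kempe [8] asked for an analogous theory of non-monotone functions. Two approaches to this question concern us here.

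The first relaxes diminishing returns one element at a time, as the generic submodularity ratio of Gong et al. [11] does. Cui, Du, Xu and Yang [5] introduced *weakly-monotone* functions, together with an elementwise ratio $\widehat\gamma$ that treats positive and negative marginal gains separately. For the unconstrained problem they obtained $\widehat\gamma/(\widehat\gamma+2)$ deterministically, and later $\widehat\gamma/(\widehat\gamma+1)$ with randomization [6]. They also asked for parallel and streaming algorithms. A different coordinatewise relaxation, for continuous functions, is studied in [14].

The second approach relaxes (1) itself. Santiago and Yoshida [15] extended the ratio of Das and Kempe to gains of either sign. Their class contains that of [5] (Lemma 1). They proved that random greedy [1] achieves $\gamma(1-\frac1{\gamma k})^{k-1}$ under a cardinality bound $k$, which tends to $\gamma e^{-1/\gamma}$. To our knowledge, this is the best previous guarantee for the class. It leaves the optimal ratio anywhere between linear and exponentially small in $1/\gamma$.

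**Our Results.** We show that the dependence is essentially quadratic. All functions below are non-negative and $\gamma$-weakly submodular in the sense of [15]. Guarantees hold in expectation. Hardness results apply to randomized algorithms making $2^{o(n)}$ value queries for fixed $\gamma$, and $o(1)$ refers to $\gamma\to0$.

- Under a cardinality constraint, the optimal ratio is $\Theta(\gamma^2)$. For every $k$ and every $\gamma<1$, random greedy achieves $\gamma^{2/(1-\gamma^2)}$, which is at least $\gamma^2/e$ and equals $(1-o(1))\gamma^2$ (Theorem 1). No algorithm exceeds $(2+o(1))\gamma^2$ (Theorem 4). At $\gamma=0.1$ and large $k$, the guarantee improves from about $4.5\cdot10^{-6}$ to about $0.0095$.
- For weakly-monotone functions without a constraint, the optimal ratio is $(2+o(1))\gamma^2\ln(1/\gamma)$. For every $\gamma\le1$, the best of constantly many random sets comes arbitrarily close to the ratio $\nu$ defined by $\nu+\nu^{\gamma^2}=1$ (Theorem 2). As $\gamma\to0$, no algorithm improves even the leading constant (Theorem 3).

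Thus giving up monotonicity costs a factor of order $\gamma$ under a cardinality constraint. Also, the linear guarantees of [5, 6] depend on the elementwise form of their ratio: they cannot be extended to the ratio of Das and Kempe, even under weak monotonicity. Our hardness results do not apply to the smaller class of [5].

**Organization.** Section 2 gives the definitions. Sections 3 and 4 analyze the two algorithms. Section 5 constructs the hard instances, and Sect. 6 lists the remaining gaps.

## 2 Preliminaries

We maximize $f:2^N\to\mathbb R_{\ge0}$, given by a value oracle, either over all sets or over sets of size at most $k$. Any set may be queried. We write $O$ for an optimal solution and $OPT=f(O)$. Throughout, $\beta=1/\gamma$, $a^+=\max\{a,0\}$ and $S+e=S\cup\{e\}$.

When disjoint sets $S$ and $B$ are fixed, we write, for any set function $h$,

$$\Delta h=h(B\mid S),\qquad \Sigma h=\sum_{e\in B}h(e\mid S).$$

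**Definition 1. Weakly submodular [15]:** *For $\gamma\in(0,1]$, the function $f$ is $\gamma$-weakly submodular if $\Sigma f\ge\min\{\gamma\Delta f,\ \beta\Delta f\}$ for all disjoint $S,B$.*

Equivalently, every pair $S,B$ satisfies $\Delta f\le\beta\Sigma f$ or $\Delta f\le\gamma\Sigma f$.

**Definition 2. Weakly-monotone [5]:** *The function $f$ is weakly-monotone if, whenever $f(e\mid S)<0$ for some $e$, we have $f(T)<f(S)$ for all $T\supsetneq S$.*

In [5] it is also required that $f(\emptyset)=0$ and that sets of different sizes have different values. Theorem 2 needs neither condition, and the hard instances of Theorem 3 satisfy both.

A function in the class of [5] has *weakly-monotone submodularity ratio* at least $\widehat\gamma$ if the following holds for $S\subseteq T$ and $e\notin T$:

$$|f(e\mid T)|\le f(e\mid S)/\widehat\gamma\ \text{ if } f(e\mid S)>0,\qquad f(e\mid T)\le\widehat\gamma f(e\mid S)\ \text{ if } f(e\mid S)<0. \tag{2}$$

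**Lemma 1.**

*a. If $f$ is non-negative and $\gamma$-weakly submodular, then $\Sigma f\ge-\beta f(S)$ for all disjoint $S,B$.*

*b. A function in the class of [5] with ratio $\widehat\gamma$ is $\widehat\gamma$-weakly submodular.*

*Proof.* Part (a) follows from $\Delta f\ge-f(S)$. For (b), the marginal gains at $S$ are nonzero, and by Definition 2 they all have the same sign. Add the elements of $B$ one at a time and apply (2). This gives $\Delta f\le\Sigma f/\widehat\gamma$ if the sign is positive, and $\Delta f\le\widehat\gamma\,\Sigma f$ if it is negative. ∎

## 3 The Random-Greedy Algorithm

In this section $f$ need not be weakly-monotone. Algorithm 1 is due to Buchbinder et al. [1], and the inequalities of Lemma 2 are those used by Santiago and Yoshida [15]. The improvement comes from solving the resulting recurrence and evaluating it at its peak. This suffices because the value of the solution never decreases.

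**Algorithm 1.** Random-Greedy

> **Input:** value oracle for $f$, bound $k\ge1$
>
> Set $S_0\leftarrow\emptyset$. For $i=0,\dots,k-1$:
>
> 1. Choose $M_i\subseteq N\setminus S_i$ with $|M_i|\le k$ maximizing $\sum_{e\in M_i}f(e\mid S_i)$.
> 2. Set $S_{i+1}\leftarrow S_i+e$, where each $e\in M_i$ is selected with probability $1/k$. With the remaining probability, set $S_{i+1}\leftarrow S_i$.
>
> **Return** $S_k$.

**Lemma 2.** *We have $f(S_{i+1})\ge f(S_i)$. Conditioned on $S_i$,*

$$\mathbb E f(S_{i+1})\ge f(S_i)+\frac\gamma k\big[f(O\cup S_i)-f(S_i)\big],\qquad \mathbb E f(O\cup S_{i+1})\ge\Big(1-\frac\beta k\Big)f(O\cup S_i).$$

*Proof.* By the choice of $M_i$, its elements have non-negative marginal gains. Their sum is at least $0$, and at least the corresponding sum over $O\setminus S_i$. By Definition 1 it is therefore at least $\gamma f(O\mid S_i)$. This proves the first two claims. The last follows from Lemma 1(a) with $S=O\cup S_i$ and $B=M_i\setminus O$. ∎

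**Theorem 1.** *Let $0<\gamma<1$, and let $f$ be non-negative and $\gamma$-weakly submodular. For every cardinality bound $k$, Random-Greedy makes $O(nk)$ queries and satisfies*

$$\mathbb E f(S_k)\ \ge\ \gamma^{2/(1-\gamma^2)}\,OPT.$$

*Proof.* Normalize $OPT=1$ and put $b=\beta^2$. The claimed ratio is

$$b^{-b/(b-1)}=\gamma^2\,b^{-1/(b-1)}\in[\gamma^2/e,\ \gamma^2].$$

If $k\le\beta$, the first step already gives $\mathbb Ef(S_1)\ge\gamma/k\ge\gamma^2$. So assume $k>\beta$, and define

$$H_i=(1-\beta/k)^i,\qquad G_0=0,\qquad G_{i+1}=G_i+\tfrac\gamma k(H_i-G_i).$$

By Lemma 2 and induction, $\mathbb Ef(S_k)\ge\mathbb Ef(S_i)\ge G_i$ for all $i\le k$.

Put $W_i=H_i+(b-1)G_i$. Substitution gives $W_{i+1}=(1-\gamma/k)W_i$, with $W_0=1$. Extend $G,H,W$ to $[0,k]$ by linear interpolation. Bernoulli's inequality gives $(1-\theta\gamma/k)^b\ge1-\theta\beta/k$ for $\theta\in[0,1]$. Hence $W^b\ge H$ on all of $[0,k]$.

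The function $W-bH=(b-1)(G-H)$ is negative at $0$. It is non-negative at $k$, because

$$\ln(W_k/H_k)\ge\beta-\gamma\ge2\ln\beta.$$

Let $s$ be its first zero. Then $(bG(s))^b=W(s)^b\ge H(s)=G(s)>0$, so $G(s)\ge b^{-b/(b-1)}$. For $i=\lceil s\rceil$ we have $H_{i-1}>G_{i-1}$. Thus $G$ increases on $[i-1,i]$, and $G_i\ge G(s)$. ∎

Taking $k=n$ gives the same guarantee for the unconstrained problem.

## 4 The Random-Sampling Algorithm

In this section there is no constraint, and $f$ is non-negative, $\gamma$-weakly submodular and weakly-monotone. Let $\nu\in(0,1)$ be the unique root of

$$\nu+\nu^{\gamma^2}=1.$$

For $\gamma=1$ we have $\nu=1/2$. As $\gamma\to0$ we have $\nu\to0$ and $\gamma^2\ln(1/\nu)=-\ln(1-\nu)=(1+o(1))\nu$. Therefore $\nu=(2+o(1))\gamma^2\ln(1/\gamma)$.

**Algorithm 2.** Random-Sampling

> **Input:** value oracle for $f$, ratio $\gamma$, accuracy $\varepsilon\in(0,1/3)$
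>
> 1. Set $M\leftarrow\lceil\varepsilon^{-2}\nu^{-2-1/\varepsilon}\ln(1/\varepsilon)\rceil$.
> 2. Draw $M$ independent sets, each containing every element independently with probability $1-\nu^\gamma$.
> 3. Query all of them.
>
> **Return** the best set.

Normalize $OPT=1$ and put $\tau=\gamma\ln(1/\nu)$. Let each element arrive at an independent exponential time of rate $1$. Let $X_s$ and $Y_s$ be the elements of $O$ and of $N\setminus O$ that have arrived by time $s$. Then $X_\tau\cup Y_\tau$ is distributed as one sample, and the two processes are independent.

We will twice use the following fact. A random variable in $[0,1]$ with mean at least $\nu$ is at least $(1-\varepsilon)\nu$ with probability at least $\varepsilon\nu$.

First, we bound the value of the sampled part of $O$. A similar estimate for monotone functions appears in [3].

**Lemma 3.** $\Pr[f(X_\tau)\ge(1-\varepsilon)\nu]\ge\varepsilon\nu$.

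*Proof.* Since $f(O)\ge f(X_s)$, Definition 1 gives

$$\frac{d}{ds}\mathbb Ef(X_s)=\mathbb E\sum_{e\in O\setminus X_s}f(e\mid X_s)\ge\gamma\big(1-\mathbb Ef(X_s)\big).$$

Hence $\mathbb Ef(X_\tau)\ge1-e^{-\gamma\tau}=\nu$. ∎

Next, we use weak monotonicity to limit the damage done by the other elements.

**Lemma 4.** *For every fixed $X\subseteq O$,*

$$\Pr\big[f(X\cup Y_\tau)\ge\min\{f(X),\,(1-\varepsilon)^2\nu\}\big]\ \ge\ \varepsilon\nu^{1+1/\varepsilon}.$$

*Proof.* Call $e\notin O\cup Y$ *unsafe at $Y$* if $f((X\cup Y)+e)<(1-\varepsilon)f(X\cup Y)$, and *safe* otherwise. By Lemma 1(a), at most $\beta/\varepsilon$ elements are unsafe at any $Y$.

Let $Y'_s$ be the process that starts at $\emptyset$ and in which only the currently safe elements arrive, each at rate $1$. Apply Lemma 1(a) with $S=O\cup Y'_s$ and with $B$ the set of safe elements. This gives

$$\frac d{ds}\mathbb Ef(O\cup Y'_s)\ge-\beta\,\mathbb Ef(O\cup Y'_s).$$

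So $\mathbb Ef(O\cup Y'_\tau)\ge e^{-\beta\tau}=\nu$. Call a trajectory of $Y'$ *good* if $f(O\cup Y'_\tau)\ge(1-\varepsilon)\nu$. The good trajectories have probability at least $\varepsilon\nu$.

Consider the values $f(X\cup Y'_s)$ along a good trajectory. If they never decrease, the final value is at least $f(X)$. Otherwise, let the last decreasing step lead from $S$ to $S+e$. Weak monotonicity gives $f(S)>f(O\cup Y'_\tau)$, and $e$ was safe. Therefore

$$f(X\cup Y'_\tau)\ge f(S+e)\ge(1-\varepsilon)f(S)\ge(1-\varepsilon)^2\nu.$$

It remains to compare the two processes. A possible trajectory of $Y'$, specified by its elements and their arrival times, has density $\exp(-\int_0^\tau a(s)\,ds)$, where $a(s)$ counts the safe elements. Under the original process, its density has the same form with the unsafe elements also counted. It is thus smaller by at most the factor $e^{-\beta\tau/\varepsilon}=\nu^{1/\varepsilon}$. So $Y$ follows a good trajectory with probability at least $\varepsilon\nu^{1+1/\varepsilon}$. ∎

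**Theorem 2.** *Let $0<\gamma\le1$, and let $f$ be non-negative, weakly-monotone and $\gamma$-weakly submodular. For the unconstrained problem, Random-Sampling has expected value at least $(1-3\varepsilon)\nu\cdot OPT$. It makes one round of $M$ queries, and $M$ does not depend on $n$.*

*Proof.* By independence and Lemmas 3 and 4, each sample has value at least $(1-\varepsilon)^2\nu$ with probability at least $\varepsilon^2\nu^{2+1/\varepsilon}$. Some sample does so with probability at least $1-\varepsilon$. ∎

The $M$ sets can also be built in one pass over a stream. For comparison, on general submodular functions the best of subexponentially many non-adaptive queries cannot beat $1/4$ by a constant [10]. Theorem 2 gives nearly $1/2$ at $\gamma=1$.

*Note 1.* On the smaller class of [5], one deterministic round achieves $\widehat\gamma/(\widehat\gamma+1)$. Query all prefixes of any order. Let $A$ be the prefix just before the first decrease, or $N$ if there is none. Then Definition 2 and (2) give $f(A)\ge f(A\cup O)\ge OPT-f(A)/\widehat\gamma$.

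## 5 The Hard Instances

Both constructions join an increasing function $U$ to a decreasing function $D$. The function $D$ falls as quickly as Definition 1 allows when elements of a small hidden set $P$ are added. Large queries contain so much of $P$ that this term has vanished. On small queries, $U$ lies below $D$ and conceals it.

### 5.1 Joining an Increasing and a Decreasing Function

**Lemma 5.** *Let $U\ge0$ be non-decreasing, let $D\ge0$ be non-increasing, and let $\lambda\ge0$. Suppose that for all disjoint $S$ and $B\ne\emptyset$,*

$$\Delta D\le\gamma\,\Sigma D, \tag{3}$$

$$\min\{e^\lambda U(S\cup B),\,D(S)\}-U(S)\le\beta\,\Sigma U\qquad\text{whenever }U(S)<D(S). \tag{4}$$

*a. The function $\min\{U,D\}$ is $\gamma$-weakly submodular.*

*b. Suppose also that $U$ and $D$ are strictly monotone, and that $D(S+e)\ge e^{-\lambda}D(S)$ always holds. Call $S$ ascending if $e^\lambda U(S)<D(S)$. The function equal to $U$ on ascending sets and to $D$ elsewhere is weakly-monotone and $\gamma$-weakly submodular.*

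*Proof.* (a) Let $f=\min\{U,D\}$. If $U(S)\ge D(S)$, then $f=D$ on all supersets of $S$, and (3) applies. Otherwise put $g=D(S)-U(S)>0$ and $d_e=-D(e\mid S)$. Then

$$f(e\mid S)=\min\{U(e\mid S),\ g-d_e\}.$$

Let $B'=\{e\in B:d_e>g\}$, the set of elements with negative gain.

Suppose $B'=\emptyset$. If $f(S+e)=D(S+e)$ for some $e\in B$, then $\Delta f\le f(e\mid S)\le\beta\Sigma f$. Otherwise $\Sigma f=\Sigma U$, and (4) gives $\Delta f\le\beta\Sigma f$.

Suppose $|B'|=i\ge1$, and let $d>g$ be the mean of $d_e$ over $B'$. Then $\Sigma f\ge-i(d-g)$. Monotonicity of $D$, together with (3) for $B'$, gives $-\Delta D\ge\max\{1,\gamma i\}\,d$. Hence

$$\Delta f\le g-\max\{1,\gamma i\}\,d\le-\gamma i(d-g)\le\gamma\Sigma f.$$

(b) Call this function $f$, and note that $f\le\min\{e^\lambda U,D\}$. If $S$ is not ascending, neither is any superset. Then $f=D$ decreases strictly above $S$, and (3) applies.

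Let $S$ be ascending. If $S+e$ is not, then $f(S+e)\ge e^{-\lambda}D(S)>U(S)$. Thus all gains at $S$ are positive, which proves weak monotonicity. If $B$ contains such an $e$, then $\Delta f\le f(e\mid S)\le\beta\Sigma f$. Otherwise $\Sigma f=\Sigma U$, and (4) gives $\Delta f\le\beta\Sigma f$. ∎

Condition (3) is preserved by non-negative combinations and by adding constants. The next lemma supplies the terms we need.

**Lemma 6.** *Let $\emptyset\ne P\subseteq Z\subseteq N$, $p=|S\cap P|/|P|$ and $x=|S\cap Z|/|Z|$. Let $0<b\le\beta-1$, $\delta\ge0$ and $\zeta\ge\delta|Z|/|P|$. Then*

$$S\mapsto(e^{-bp}-\delta)^+-\zeta x$$

*satisfies (3). The inequality is strict if $\zeta>\delta|Z|/|P|$ and $B\cap Z\ne\emptyset$.*

*Proof.* Put $Q=e^{-bp}$ and $i=|B\cap P|/|P|\le1$. Then $\gamma b\le1-\gamma$ and

$$1-e^{-bi}\ge\frac{bi}{1+bi}\ge\gamma bi.$$

If $Q\le\delta$, the first term vanishes above $S$. Otherwise, adding $B$ lowers it by

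$$\min\{Q(1-e^{-bi}),\ Q-\delta\}\ge\gamma bi(Q-\delta),$$

while its single-element drops sum to at most $biQ$. So it violates (3) by at most $\gamma bi\delta\le(1-\gamma)i\delta$. The linear term satisfies (3) with slack $(1-\gamma)\zeta|B\cap Z|/|Z|$. This covers the violation, and does so strictly in the stated case. ∎

Finally, we use the standard indistinguishability argument of [10, 16].

**Lemma 7.** *Let $f$ be a random function with values in $[0,2]$, and let $\bar f$ be fixed. Suppose $\Pr[f(S)\ne\bar f(S)]\le e^{-\Omega(n)}$, uniformly in $S$. Then, on some realization of $f$, an algorithm making $2^{o(n)}$ queries has expected value at most $\max_{S\text{ feasible}}\bar f(S)+e^{-\Omega(n)}$.*

*Proof.* Fix the random bits of the algorithm and run it on $\bar f$, counting its output as a query. By the union bound, $f$ agrees with $\bar f$ on all these queries except with probability $e^{-\Omega(n)}$. In that event the two runs coincide. Average over the bits and over $f$. ∎

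We check its hypothesis with Hoeffding's inequality [13]. If $P$ is a uniformly random $r$-subset of $Z$ and $S$ is fixed, then $|S\cap P|/r$ differs from $|S\cap Z|/|Z|$ by more than $\delta$ with probability at most $2e^{-2\delta^2r}$.

### 5.2 Weakly-Monotone Functions without a Constraint

Let $\gamma$ be sufficiently small, and put $L=\ln\beta$ and $q=\lfloor\sqrt L\rfloor\ge2$. Let $\ell>1$ solve

$$e^\ell/\ell=(1-1/q)\beta.$$

Then $q^2\le L\le\ell\le2L$. For a large integer $r$, put $m=qr$ and $n=m+r$. Let $P$ be a uniformly random $r$-subset of $N$. Define

$$u(s)=\frac{e^{\ell s/m}-1}{e^\ell-1},\qquad t=\frac{2L}{\beta-1},\qquad x_0=\Big(1+\frac1q\Big)t,\qquad \eta=\frac{(1+1/q)\,u(x_0n)}{1-t}.$$

The number $\eta$ does not depend on $r$. Since $\ell t\to0$ and $q\to\infty$ as $\gamma\to0$,

$$\eta=(1+o(1))\frac{\ell t}{e^\ell}=(2+o(1))\gamma^2L. \tag{5}$$

In particular, $2(q+1)\gamma^2<\eta<1$.

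With $x=|S|/n$ and $p=|S\cap P|/r$, set

$$U(S)=u(|S|),\qquad D(S)=(1-\eta)\big(e^{-(\beta-1)p}-\gamma^2\big)^++\eta\Big(1-\frac x2\Big),\qquad\lambda=\frac{\beta-1}r.$$

Take $r$ large enough that

$$e^\lambda<1+1/q,\qquad e^\lambda(e^\ell-1)\le e^\ell,\qquad e^\lambda-1\le\beta/r.$$

**Lemma 8.** *These functions satisfy the hypotheses of Lemma 5(b), and (3) is strict.*

*Proof.* Strict monotonicity is clear. Strictness of (3) follows from Lemma 6 with $Z=N$, because $\eta/2>(q+1)\gamma^2$.

Next, put $\theta=1-e^{-\lambda}$, so that $\theta n\ge\lambda n/2\ge2$. Let $D_1$ be the first term of $D$. Since $\gamma^2\le\eta/4$,

$$D(S)-D(S+e)\le\theta\big(D_1(S)+\gamma^2\big)+\frac\eta{2n}\le\theta\Big(D_1(S)+\frac\eta2\Big)\le\theta D(S).$$

Thus $D(S+e)\ge e^{-\lambda}D(S)$.

For (4), let $s=|S|$, $j=|B|$ and $d=u(s+1)-u(s)$. Then $\Sigma U=jd$. Since $D\le1\le u(s+m)$, it suffices to show that $e^\lambda u(s+j)-u(s)\le\beta jd$ for $1\le j\le m$. Convexity of the exponential gives

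$$\frac{u(s+j)-u(s)}d=\frac{e^{\ell j/m}-1}{e^{\ell/m}-1}\le j\,\frac{e^\ell-1}\ell,\qquad u(s)\le\frac{md}\ell.$$

Consequently,

$$\begin{aligned}e^\lambda u(s+j)-u(s)&=e^\lambda\big[u(s+j)-u(s)\big]+(e^\lambda-1)u(s)\\&\le jd\,\frac{e^\ell}\ell+\frac{\beta qd}\ell\ \le\ \Big(1-\frac1q\Big)\beta jd+\frac{\beta d}q\ \le\ \beta jd.\end{aligned}$$

This proves (4). ∎

**Theorem 3.** *For every $\varepsilon>0$ and every sufficiently small $\gamma>0$, no algorithm making $2^{o(n)}$ value queries achieves expected ratio $(2+\varepsilon)\gamma^2\ln(1/\gamma)$ for unconstrained maximization of non-negative, weakly-monotone, $\gamma$-weakly submodular functions.*

*Proof.* Build $f$ from $U$ and $D$ as in Lemma 5(b). Build $\bar f$ by the same rule from $U$ and $\bar D=\eta(1-x/2)$. Then $\bar f$ does not depend on $P$, and $\bar f\le\eta$. On the other hand,

$$f(N\setminus P)\ge\min\{U(N\setminus P),\,D(N\setminus P)\}\ge(1-\eta)(1-\gamma^2).$$

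Fix a set $S$. If $x\le x_0$, then

$$e^\lambda U(S)<\eta(1-t)\le\bar D(S)\le D(S),$$

so $f(S)=\bar f(S)=U(S)$. If $x>x_0$, then $p\ge t$ except with probability $e^{-\Omega(n)}$. In that case $e^{-(\beta-1)p}\le\gamma^2$, so $D(S)=\bar D(S)$ and again $f(S)=\bar f(S)$. Lemma 7 and (5) give the bound.

The additional conditions of [5] can also be met. We already have $f(\emptyset)=0$. Add $\xi|S|$ to both $f$ and $\bar f$, where $0<\xi<n^{-2}$. At ascending sets, this preserves the positive gains and the inequality $\Delta f\le\beta\Sigma f$. At the other sets the required inequalities are strict, so they survive for small $\xi$. All but finitely many $\xi$ give different values to sets of different sizes. By symmetry, one $\xi$ works for every $P$. ∎

### 5.3 The Cardinality Constraint

To remove the logarithm, we make the optimum depend on a second hidden set $K$. It lies in a block so large that the budget cannot buy a useful part of $K$ by sampling. On typical queries, the gains of $K$ are reduced by a factor of about $\gamma$, an idea used for monotone functions in [12]. Here the reduction must be switched off on sets that avoid $P$, since these can still be extended to sets of large value.

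Fix $\varepsilon$ such that $1/\varepsilon\ge10$ is an integer. Let $\gamma$ be sufficiently small in terms of $\varepsilon$, and put $\sigma=\gamma/(1-5\varepsilon)$. In particular,

$$\sigma\le\varepsilon^3,\qquad 1+1/\sigma\le\beta.$$

Let $m$ be a large multiple of $\varepsilon^{-2}$. The ground set consists of two disjoint blocks:

- $Z_1$ has $m$ elements, and $P\subseteq Z_1$ is a uniformly random subset of size $\varepsilon^2m$.
- $Z_2$ has $\lceil\sigma^{-5}\rceil m/\varepsilon$ elements, and $K\subseteq Z_2$ is a uniformly random subset of size $m/\varepsilon$.

The cardinality bound is $k=|Z_1\setminus P|+|K|$. For a set $S$, write

$$x=\frac{|S\cap Z_1|}{m},\qquad p=\frac{|S\cap P|}{|P|},\qquad y=\frac{|S\cap Z_2|}{|K|},\qquad c=\frac{|S\cap K|}{|K|}.$$

Define

$$z=c+\sigma^2(x-p-\varepsilon\sigma),\qquad w=\min\{1,\ \sigma(x+y)+z^+\},$$

$$u=\sigma\Big(1+\frac x\varepsilon\Big)+\frac{(x-1+\varepsilon)^+}\varepsilon,\qquad \phi=\sigma^2\Big(1-e^{-x/\sigma}+\frac x\varepsilon\Big),$$

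$$U=\phi+uw,\qquad \bar D=3\sigma e^{-x/\sqrt\sigma}+\sigma^3(1-x),\qquad D=\big(e^{-p/\sigma}-\sigma^4\big)^++\bar D.$$

**Lemma 9.** *The function $f=\min\{U,D\}$ is non-negative and $\gamma$-weakly submodular.*

*Proof.* The function $D$ is non-negative and non-increasing. It satisfies (3) by two applications of Lemma 6 with $Z=Z_1$. The first is to $(e^{-p/\sigma}-\sigma^4)^+-\sigma^3x$, using $\sigma^3\ge\sigma^4/\varepsilon^2$. The second is to $e^{-x/\sqrt\sigma}$, with $Z_1$ in the role of $P$ and $\delta=\zeta=0$.

It remains to check that $U$ is non-decreasing and satisfies (4) with $\lambda=0$. Fix $S$ and $B$. Functions written without an argument are evaluated at $S$.

We first bound the increments of $\sigma(x+y)+z^+$.

- An element of $Z_1$ changes $z$ by at most $\sigma^2/(\varepsilon^2m)\le\varepsilon\sigma/m$ in absolute value. So its increment lies between $(1-\varepsilon)\sigma/m$ and $(1+\varepsilon)\sigma/m$.
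- An element of $Z_2\setminus K$ has increment $\sigma/|K|$.
- An element of $K$ has increment between $\sigma/|K|$ and $(1+\sigma)/|K|$. The upper value is attained at every set with $z\ge0$.

Thus $w$ is non-decreasing, and

$$\Delta w\le\Big(1+\frac1\sigma\Big)\Sigma w\quad\text{always},\qquad \Delta w\le\frac{1+\varepsilon}{1-\varepsilon}\,\Sigma w\quad\text{if }z\ge0. \tag{6}$$

Truncation at $1$ does not affect (6). Indeed, if $w(S+e)=1$ for some $e\in B$, then $\Delta w\le\Sigma w$. Otherwise truncation leaves $\Sigma w$ unchanged and can only lower $\Delta w$.

The function $u$ has slopes $\sigma/\varepsilon$ and $(1+\sigma)/\varepsilon$ in $x$, and $\phi$ is increasing and concave. For large $m$, this gives

$$\sigma\le u\le1+\varepsilon,\qquad\Delta u\le\beta\Sigma u,\qquad\Delta\phi\le\Sigma\phi,$$

$$\Sigma\phi\ge\frac{\sigma^2}\varepsilon\Delta x,\qquad \Sigma\phi\ge(1-\varepsilon)\,\sigma\Big(e^{-x/\sigma}+\frac\sigma\varepsilon\Big)\Delta x. \tag{7}$$

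Since $\phi,u,w$ are non-negative and non-decreasing, so is $U$, and

$$\Sigma U\ge\Sigma\phi+w\,\Sigma u+u\,\Sigma w.$$

*Case 1: $z\ge0$.* Write $\Delta U=\Delta\phi+w\,\Delta u+u(S\cup B)\,\Delta w$. By (6), the last term is at most

$$\frac{(1+\varepsilon)^2}{1-\varepsilon}\Sigma w\le\frac{\Sigma w}{1-5\varepsilon}=\beta\sigma\,\Sigma w\le\beta u\,\Sigma w.$$

Hence $\Delta U\le\beta\Sigma U$.

*Case 2: $x+\Delta x\le1-\varepsilon$.* Here $\Delta u=\sigma\Delta x/\varepsilon\le\Sigma\phi/\sigma$ by (7). Therefore

$$\Delta U=\Delta\phi+w(S\cup B)\,\Delta u+u\,\Delta w\le\Big(1+\frac1\sigma\Big)(\Sigma\phi+u\,\Sigma w)\le\beta\Sigma U.$$

*Case 3: $z<0$ and $x+\Delta x>1-\varepsilon$.* Here we use the cap $D(S)$ in (4). From $z<0$ we get $p>x-\varepsilon\sigma$, so

$$D(S)\le e^{\varepsilon}e^{-x/\sigma}+3\sigma e^{-x/\sqrt\sigma}+\sigma^3. \tag{8}$$

If $x>\varepsilon$, then for small $\sigma$ the right side is below $\sigma^2\le\phi\le U(S)$, and (4) requires nothing. Otherwise $\Delta x>1-2\varepsilon$, and (7) gives

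$$\beta\Sigma U\ge\frac{(1-\varepsilon)(1-2\varepsilon)}{1-5\varepsilon}\Big(e^{-x/\sigma}+\frac\sigma\varepsilon\Big)\ge(1+2\varepsilon)\Big(e^{-x/\sigma}+\frac\sigma\varepsilon\Big).$$

By (8), this is at least $D(S)$.

So (4) holds in every case, and Lemma 5(a) applies. ∎

**Theorem 4.** *For every $\varepsilon'>0$ and every sufficiently small $\gamma>0$, no algorithm making $2^{o(n)}$ value queries achieves expected ratio $(2+\varepsilon')\gamma^2$ for maximizing non-negative $\gamma$-weakly submodular functions under a cardinality constraint.*

*Proof.* Use the function $f$ of Lemma 9, whose values lie in $[0,2]$. The feasible set $(Z_1\setminus P)\cup K$ has $w=1$, $u\ge1-\varepsilon$ and $D\ge1-\sigma^4$. Hence $OPT\ge1-\varepsilon$. Define

$$\bar U=\phi+u\min\{1,\sigma(x+y)\},\qquad \bar f=\min\{\bar U,\bar D\}.$$

These functions do not depend on $P$ or $K$.

Fix a set $S$. The mean of $p$ is $x$. If $y\le1/\sigma$, the mean of $c$ is at most $\sigma^4\le\varepsilon\sigma^3/4$. So, except with probability $e^{-\Omega(n)}$, both of the following hold:

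- $p\ge x-\varepsilon\sigma/2$;
- either $y>1/\sigma$ or $c\le\varepsilon\sigma^3/2$.

In this event $\sigma y>1$ or $z\le0$, and in both cases $U(S)=\bar U(S)$.

Put $t=4\sigma\ln(1/\sigma)$. If $x\ge2t$, then $p\ge t$, so $D(S)=\bar D(S)$. If $x<2t$, then

$$\bar U(S)\le\phi+u=(1+o(1))\sigma,\qquad D(S)\ge\bar D(S)\ge(3-o(1))\sigma.$$

Either way, $f(S)=\bar f(S)$.

It remains to bound $\bar f$ on feasible sets, all of which have $y\le1+\varepsilon$. If $x\le\sigma^{1/3}$, then

$$\bar U\le(1+o(1))\sigma^2+(1+o(1))\,\sigma\cdot\sigma(1+\varepsilon)=(2+\varepsilon+o(1))\sigma^2.$$

If $x>\sigma^{1/3}$, then $\bar D=o(\sigma^2)$. By Lemma 7, for small $\gamma$ and large $n$ the ratio of any such algorithm is at most

$$\frac{(2+2\varepsilon)\sigma^2}{1-\varepsilon}=(2+O(\varepsilon))\gamma^2.$$

Choosing $\varepsilon$ small in terms of $\varepsilon'$ completes the proof. ∎

## 6 Discussion

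Two gaps remain as $\gamma\to0$. Under a cardinality constraint, Theorems 1 and 4 place the leading constant of $\gamma^2$ between $1$ and $2$. Without a constraint and without weak monotonicity, Theorems 1 and 3 place the optimal ratio between $(1-o(1))\gamma^2$ and $(2+o(1))\gamma^2\ln(1/\gamma)$.

Removing this last logarithm from the hardness bound would need instances of a different kind. Every function $\min\{U,D\}$ satisfies $f(R)\ge\min\{f(R\cap O),f(R\cup O)\}$ for all $R$, so the sampling argument of Sect. 4 applies to it. The exact ratio for a fixed $\gamma$ close to $1$ is also left open.
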